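# Similarity Clustering among Arbitrary Outliers: The Precise Threshold via Matrix Forecasting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider clustering from an $n\times n$ similarity matrix when almost all of the points may be outliers. Every similarity involving an outlier is arbitrary, provided that it is independent of the noise among the clustered points. We give a polynomial-time estimator that labels almost all pairs of clustered points correctly once the cluster size times the gap between the means is much larger than $\sqrt n$. It separates two clusters better than chance as soon as their cross cluster density exceeds $2\sigma\sqrt n$, where $\sigma^2$ is the noise variance. Vinayak and Hassibi obtained this threshold for outliers that are pure noise. For arbitrary outliers we match it, including the constant 2, with a lower bound for low-degree polynomials. The guarantees follow from a general theorem: a single parameter-free estimator denoises any sufficiently large constant or low-rank block of a matrix, whatever the rest of the matrix contains. The independence assumption is essential. Under the planted clique hypothesis, outliers that depend on the noise raise the required cluster size from $\sqrt n$ to at least $n^{2/3-o(1)}$.**

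## I. Introduction

In a large data set, the points that form clusters are often a small minority. The other points, the *outliers*, need not be featureless. They can be hubs, near duplicates, mixtures of several clusters, or parts of some unrelated structure. The analyst sees only a similarity matrix $A$ and does not know which rows follow the clustering model.

Vinayak and Hassibi [1] asked how many outliers can be tolerated, in particular when they outnumber the points of a cluster. They analyzed a convex program and obtained a precise condition: a density parameter of the clusters must exceed $\Lambda=2\sigma\sqrt n$. For clusters of size $m$ and a constant gap between the means, this allows on the order of $m^2$ outliers. In their model, however, every similarity involving an outlier has the same mean. Guarantees that leave these similarities unrestricted [2]–[5] allow only a small fraction of the points to be outliers.

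The difficulty is that the outliers can create many large eigenvalues that hide the clusters, and they cannot in general be identified and removed. We therefore do not look for the clusters directly. We read the entries of $A$ in random order and *forecast* the mean and variance of each entry before reading it. The forecasts are chosen so that certain matrices of forecast errors have the spectral norm of pure noise. A forecast cannot fit noise that it has not seen, and this forces it to be accurate on the clusters.

The estimator is as follows. Round each entry of $A\in[0,1]^{n\times n}$, independently and without bias, to a neighboring point of $\Gamma=\{0,\frac1n,\dots,1\}$. A forecast is a pair $p=(u,v)\in\Gamma^2$. Let $\mathcal G$ consist of the following functions on $\Gamma$: the identity, the indicators of intervals, and $u\mapsto\operatorname{sign}(c-u)$ for $c\in\mathbb R$. The family $\mathcal F$ of *tests* $f(p,a)$, each with a scale $\sigma_f$, is

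- (T1) $\pm g(u)(a-u)$, with $\sigma_f=1/2$;
- (T2) $\pm g(u)(a-u)\mathbf 1\{v\le s\}$, with $\sigma_f=\sqrt s$;
- (T3) $\pm((a-u)^2-v)\mathbf 1\{v>s\}$, with $\sigma_f=1$,

where $g\in\mathcal G$ and $s\in\Gamma$. There are $O(n^3)$ tests, all bounded by 1.

Let $U$ be the set of unread pairs $\{i,j\}$, $i\ne j$. Let $R_f$ be the symmetric matrix with entry $f(p_e,A_e)$ on each pair $e$ already read, and zero elsewhere. Let $G_U$ be symmetric, with independent standard Gaussian entries on $U$ and zero elsewhere. With $\eta=n^{-1/3}$, define the potential
$$\Psi=\sum_{f\in\mathcal F}e^{-2\eta\sigma_f\sqrt n}\;\mathbb E_G\operatorname{tr}\exp\big(\eta(R_f+\sigma_fG_U)\big).$$
At each step, pick $e\in U$ uniformly. Let $\Psi_e(p,a)$ be the value that the potential would take after forecasting $p$ and reading $A_e=a$. Solve the linear program
$$\begin{aligned}\underset{\pi,\,y}{\text{minimize}}\quad&y\\ \text{subject to}\quad&\textstyle\sum_p\pi(p)\Psi_e(p,a)\le y\quad\text{for all }a\in\Gamma,\\&\textstyle\pi\ge0,\quad\sum_p\pi(p)=1.\end{aligned}\tag{I.1}$$
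Draw $p_e=(\hat M_e,\hat V_e)$ from $\pi$, and only then read $A_e$. The output is the pair of symmetric matrices $(\hat M,\hat V)$. Section IV-B shows how to run this procedure in polynomial time.

We address three questions.

1) How many outliers can be tolerated when nothing is known about their similarities?
2) What is the precise threshold for telling two clusters apart?
3) Does it matter whether the outliers depend on the noise?

Our contributions are the following.

1) We prove that $\hat M$ is accurate on any sufficiently large constant or low-rank block of an otherwise arbitrary mean matrix (Theorem 1). This gives almost exact clustering at the scale of [1], with arbitrary outliers (Theorem 2).
2) We show that two clusters can be separated above $2\sigma\sqrt n$ (Theorem 3), and that low-degree polynomials fail below it (Theorem 4).
3) We show by reduction from planted clique that noise-dependent outliers are polynomially more harmful (Theorem 5).

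## II. Model

*Definition 2.1 (Similarity Block Model with Arbitrary Outliers):* Among $n$ points there are disjoint clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. Their $N=\sum_kn_k$ members are the *inliers*, and the other points are outliers. The matrix $A$ is symmetric with entries in $[0,1]$, and its diagonal is ignored. Given the clusters:

- The entries $A_{ij}$, $i<j$, between inliers are independent, with variance at most $\sigma^2\le1/4$. Their mean is $\mu_k$ inside $\mathcal C_k$ and $\mu_{out}$ between different clusters, where $\mu_k\ge\mu_{out}$.
- The entries that involve at least one outlier have an arbitrary joint distribution. They are jointly independent of the entries between inliers.

Thus an adversary who knows the clusters, the parameters and the algorithm may write down every outlier row, including its entries in the columns of the inliers. Only the realized noise and the algorithm's coins are hidden.

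After conditioning on the outlier rows, $A$ has independent entries above the diagonal, some of them deterministic. We write $M=\mathbb EA$. An outlier can imitate an inlier perfectly, so accuracy is measured on pairs of inliers, as in [2].

## III. Main Results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Sums over pairs $(i,j)$ omit $i=j$. The constant $C$ may change from line to line, and $n$ is sufficiently large. Theorems 1–3 hold with probability at least $1-n^{-5}$.

### A. Denoising an Unknown Block

Two quantities appear in the bounds.

- *Block size:* for $S,T\subseteq[n]$, put $\ell=\sqrt{|S||T|}$.
- *Error term:* $\tau=Cn^{1/3}\log n=o(\sqrt n)$, for a sufficiently large absolute constant $C$.

**Theorem 1: [Local Denoising]** *Let $A$ be symmetric, with independent entries in $[0,1]$ above the diagonal and an arbitrary mean matrix $M$. Fix $S,T\subseteq[n]$, unknown to the estimator. All sums below run over $S\times T$.*

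*(a) If $M_{ij}=c$ on $S\times T$, then*
$$\sum|\hat M_{ij}-c|\le(\sqrt n+\tau)\,\ell.\tag{III.1}$$

*(b) Suppose also that the variances on $S\times T$ are at most $\sigma^2$, and fix $\delta\in(0,1/2)$. Then at most $4\sqrt n\,\ell/\delta$ pairs of the block have $\hat V_{ij}>\sigma^2+\delta$, and*
$$\sum|\hat M_{ij}-c|\,\mathbf 1\{\hat V_{ij}\le\sigma^2+\delta\}\le\big(2\sqrt{(\sigma^2+\delta)n}+\tau\big)\ell.\tag{III.2}$$

*(c) With no assumption on $M$, for any fixed $L\in\mathbb R^{S\times T}$,*
$$\sum(\hat M_{ij}-M_{ij})^2\le\sum(L_{ij}-M_{ij})^2+2(\sqrt n+\tau)\big(\|L\|_*+\ell\big).\tag{III.3}$$

For example, if $M$ has rank $k$ on an $m\times m$ block, the mean squared error on that block is $O(\sqrt{kn}/m)$.

### B. Arbitrary Outliers

We use the following quantities. The last two are those of [1].

- *Gap:* $\Delta=\min_k\mu_k-\mu_{out}$.
- *Cross cluster density:* $\gamma_{kl}=(\mu_k+\mu_l-2\mu_{out})(1/n_k+1/n_l)^{-1}$.
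- *Noise threshold:* $\Lambda=2\sigma\sqrt n$.

**Theorem 2: [Almost Exact Recovery]** *In the model of Definition 2.1, let $\Delta>0$, and declare $i$ and $j$ to be in the same cluster when $\hat M_{ij}\ge\mu_{out}+\Delta/2$. For all $k,l$, including $k=l$, the fraction of mislabeled pairs in $\mathcal C_k\times\mathcal C_l$ is at most*
$$\frac{2(\sqrt n+\tau)}{\Delta\sqrt{n_kn_l}}.\tag{III.4}$$
*The total number of mislabeled ordered pairs of inliers is at most $6N(\sqrt n+\tau)/\Delta$.*

Suppose that $\Delta\,n_{min}/\sqrt n\to\infty$, where $n_{min}=\min_kn_k$. Then for all but $o(N)$ inliers $i$, row $i$ of the labeling, restricted to the inliers, is the cluster of $i$ up to $o(n_{min})$ errors. This holds for any number of clusters.

For the precise threshold, put $z=\mathbf 1_{\mathcal C_k}/n_k-\mathbf 1_{\mathcal C_l}/n_l$. The *contrast* of a score matrix $X\in[-1,1]^{n\times n}$ with zero diagonal is $z^TXz$. It is the sum of the average scores inside the two clusters, minus twice the average score between them. A contrast bounded away from zero means that the scores beat chance.

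**Theorem 3: [Above the Threshold]** *Fix $\sigma>0$ and $\varepsilon\in(0,1]$. Suppose that $\min(n_k,n_l)/\sqrt n\to\infty$ and*
$$\gamma_{kl}\ge(1+\varepsilon)\Lambda.\tag{III.5}$$
*Then there is an explicit entrywise function of $(\hat M,\hat V)$, with values in $[-1,1]$ and depending only on $\mu_k,\mu_l,\mu_{out},\sigma,\varepsilon$, whose contrast is at least a positive constant $c(\sigma,\varepsilon)$.*

### C. Lower Bounds

Fix $\theta\in(0,2)$ and $b\in(\theta^2/4,1)$. Let $\alpha=\alpha_n\le(1-b)/2$ satisfy $\alpha\sqrt n\to\infty$, and put $\beta=b/(1-\alpha)<1$. Let $\mathbb Q$ be the law of a symmetric matrix with independent centered Gaussian entries, of variance 1 off the diagonal and 2 on it. Define a law $\mathbb P$ as follows.

- Draw $x_1,\dots,x_n$ independently, equal to $\pm\alpha^{-1/2}$ with probability $\alpha/2$ each and to 0 otherwise. The two signs are the clusters, and the zeros are the outliers.
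- Draw the inlier block and the outlier block as under $\mathbb Q$, and add $\theta x_ix_j/\sqrt n$ to entry $(i,j)$.
- Independently for each outlier, draw its similarities to the inliers from $\mathcal N(0,I-\beta xx^T/n)$, with $x$ restricted to the inliers. In the unlikely event that $\beta\|x\|^2>n$, use $\mathcal N(0,I)$ instead.

Given the clusters, the outlier rows are independent of the inlier block. Here $\sigma=1$, the clusters have size about $\alpha n/2$, and $\gamma_{12}=(\theta+o(1))\sqrt n$ with high probability. Let $\mathbb P_+$ and $\mathbb P_-$ be $\mathbb P$ conditioned on points 1 and 2 being inliers of the same cluster and of different clusters, respectively.

**Theorem 4: [Below the Threshold]** *There are $c,C>0$, depending only on $\theta$ and $b$, such that every polynomial $F(A)$ of degree at most $c\alpha\sqrt n$ with $\mathbb E_{\mathbb Q}F^2\le1$ satisfies*
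$$|\mathbb E_{\mathbb P}F|\le C,\qquad|\mathbb E_{\mathbb P_+}F-\mathbb E_{\mathbb P_-}F|\le C(\alpha\sqrt n)^{-1/4}.\tag{III.6}$$

The first bound is the usual low-degree evidence that $A$ cannot be reliably distinguished from pure noise. The second says that a low-degree score has asymptotically the same mean on both kinds of pairs.

To place this example in $[0,1]$, clip the entries at a large constant and rescale. This changes $\gamma_{12}/\sigma$ by a factor arbitrarily close to 1. Thus Theorems 3 and 4 meet at $\theta=2$.

The last result uses the *planted clique hypothesis* in its bipartite form. Fix $\kappa\in(0,1/2)$. In a uniformly random $h\times h$ binary matrix, select each row and column independently with probability $h^{\kappa-1}$, and set the selected submatrix to ones. The hypothesis is that no randomized polynomial-time test distinguishes the result from a uniformly random matrix with error probability tending to zero.

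**Theorem 5: [Noise-Dependent Outliers]** *Fix $\varepsilon\in(0,1/2)$. Consider two clusters of size $m$ with Bernoulli similarities, $\mu_1=\mu_2=1/2$ and $\mu_{out}=1/4$, among $n=\lceil m^{3/2+\varepsilon}\rceil$ points. Allow the outlier rows to depend on the entries between inliers. Under the planted clique hypothesis, no polynomial-time algorithm mislabels an expected fraction $o(1)$ of the inlier pairs against all such outliers.*

With the same means and outliers independent of the noise, Theorem 2 succeeds whenever $n=o(m^2)$.

### D. Discussion

1) **Number of Outliers:** For clusters of size $m$ with a common gap $\Delta$, we have $\gamma_{kl}=\Delta m$. Theorem 3 then allows any $n$ up to $\Delta^2m^2/(4\sigma^2)$, within a factor arbitrarily close to 1. This is the limit that the cross cluster condition of [1] places on pure-noise outliers.

2) **The Constant 2:** With pure-noise outliers, an eigenvalue leaves the bulk already at signal strength $\sigma\sqrt n$ [24], so the factor 2 in $\Lambda$ can look like a cost of convex relaxation. Theorem 4 gives it a different meaning: structured outliers can hide the clusters all the way up to $2\sigma\sqrt n$.

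3) **Exact Recovery:** Unlike in [1], the labels cannot all be correct. Take two groups of $2m$ points, with Bernoulli similarities of mean $2/3$ inside the groups and $1/3$ across. Add a point $i$ whose mean similarity is $2/3$ to a random half of each group and $1/3$ to the other halves. There are two valid choices of inliers: $i$ joins its similar half of either group, and the dissimilar half of the other group is the second cluster. An output that is exact for both must identify the halves from one Bernoulli observation per point, which is impossible.

4) **Side Information and Running Time:** The estimator $(\hat M,\hat V)$ uses only $A$. The model parameters enter only when the estimates are converted to labels. The running time is a polynomial of high degree, and we make no claim of practicality.

### E. Brief Proof Outline

By the minimax theorem, we may analyze Program I.1 as if the distribution of the next entry were known. Its mean and variance are then a forecast under which every test is nearly centered and has variance nearly bounded by $\sigma_f^2$. Replacing a Gaussian entry by such a variable increases the potential only at third order, and the random order makes these errors summable. Hence $\|R_f\|\le2\sigma_f\sqrt n+o(\sqrt n)$ for every input. Independence then lets us replace each test value by its expectation. On a block with mean $c$, the test $\operatorname{sign}(c-u)(a-u)$ has expectation $|c-u|$, which gives (III.1).

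## IV. Proofs

We use the Azuma–Hoeffding inequality and the Gaussian concentration bound $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ for $L$-Lipschitz $F$ [25]. We also use $\mathbb E_{\mathbb Q}\lambda_{\max}\le2\sqrt n$, a standard consequence of the Sudakov–Fernique inequality. By Jensen's inequality, this bound persists when the diagonal is set to zero.

### A. One Step

**Lemma 1:** *Let $X$ be symmetric and let $E=e_ie_j^T+e_je_i^T$ with $i\ne j$. Put $Y(a)=\exp(\eta(X+aE))$, $h(a)=\operatorname{tr}Y(a)$ and $w(a)=Y_{ii}(a)+Y_{jj}(a)$. Then*
$$h''\ge0,\qquad|h^{(r)}|\le2\eta^rw\quad(r=1,2,3),\qquad|w'|\le2\eta w.$$

*Proof:* Let $\Pi=E^2$ be the projection onto coordinates $i$ and $j$. For a unit vector $y$ in its range and $s\in[0,1]$, Jensen's inequality gives $y^TY^sy\le(y^TYy)^s\le w^s$. Hence $\|\Pi Y^s\Pi\|\le w^s$.

Let $H_1,\dots,H_r\in\{E,\Pi\}$, and let $s_1,\dots,s_r\ge0$ sum to 1. Each $H_k=\Pi H_k\Pi$ has norm 1 and rank 2, so
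$$|\operatorname{tr}(H_1Y^{s_1}\cdots H_rY^{s_r})|\le2w.$$
By Duhamel's formula, $h^{(r)}/\eta^r$ is the average of these traces over the simplex, with every $H_k=E$. Similarly, $w'/\eta=\int_0^1\operatorname{tr}(\Pi Y^sEY^{1-s})\,ds$. Finally, $h''\ge0$ because $\operatorname{tr}(EY^sEY^{1-s})=\|Y^{s/2}EY^{(1-s)/2}\|_F^2$. ∎

Define $W_i$ like $\Psi$, with the $(i,i)$ entry in place of the trace. Then $W_i\ge0$ and $\sum_iW_i=\Psi$.

**Lemma 2:** *For $e=\{i,j\}\in U$, the value of Program I.1 is at most $\Psi+C\eta^3(W_i+W_j)$.*

*Proof:* By the minimax theorem, it suffices to find, for each distribution $\nu$ on $\Gamma$, a forecast $p$ such that $\mathbb E_{a\sim\nu}\Psi_e(p,a)$ obeys the bound. Let $u$ be the mean of $\nu$ rounded to $\Gamma$. Let $v$ be $\mathbb E_\nu(a-u)^2$ rounded up to $\Gamma$. By inspection of (T1)–(T3), for every test the variable $\xi=f(p,a)$ satisfies
$$|\xi|\le1,\qquad|\mathbb E\xi|\le1/n,\qquad\mathbb E\xi^2\le\sigma_f^2+1/n.$$

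Fix $f$. Take $X=R_f+\sigma_fG_{U\setminus\{e\}}$ in Lemma 1, and average $h$ and $w$ over this Gaussian matrix. The inequalities of the lemma still hold. In particular,
$$e^{-2\eta|a|}w(0)\le w(a)\le e^{2\eta|a|}w(0).$$

Let $g$ be a standard Gaussian. Apart from a common weight, $f$ contributes $\mathbb Eh(\sigma_fg)$ to $\Psi$ and $\mathbb Eh(\xi)$ to $\mathbb E_\nu\Psi_e(p,a)$. Taylor's theorem gives
$$\mathbb Eh(\xi)-\mathbb Eh(\sigma_fg)\le\frac{|h'(0)|}{n}+\frac{h''(0)}{2n}+C\eta^3w(0)\le C\eta^3w(0),$$
where we used $h''(0)\ge0$ and $1/n=\eta^3$. The contribution of $f$ to $W_i+W_j$ is $\mathbb Ew(\sigma_fg)\ge w(0)\,\mathbb Ee^{-2|g|}$. Summing over $f$ proves the lemma. ∎

### B. The Spectral Bound

**Lemma 3:** *The estimator has a randomized polynomial-time implementation such that, for every input, with probability at least $1-n^{-10}$ the final matrices satisfy*
$$\|R_f\|\le2\sigma_f\sqrt n+\tau/2\qquad\text{for all }f\in\mathcal F.$$

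*Proof:* Each coefficient $\Psi_e(p,a)$ is a positive combination of expectations of variables $Z=\operatorname{tr}\exp(\eta(R+\sigma_fG))$. The function $\log Z$ is $\sqrt2\eta$-Lipschitz in the Gaussian entries, so $\mathbb EZ^2\le e^{4\eta^2}(\mathbb EZ)^2$. A median of means of $O(n^4\log n)$ samples therefore estimates $\mathbb EZ$ within a factor $1\pm n^{-2}$. With a suitable constant, all estimates in the run are this accurate except with probability $n^{-11}$. Solving Program I.1 with the estimated coefficients loses a factor of at most $1+3n^{-2}$.

Let $d(U)$ be the maximum degree of the graph $U$. Then $\sum_{\{i,j\}\in U}(W_i+W_j)\le d(U)\Psi$. For the analysis, set the potential to zero after the first inaccurate estimate. By Lemma 2, one step multiplies the potential, in conditional expectation, by at most
$$(1+3n^{-2})\big(1+C\eta^3d(U)/|U|\big).\tag{IV.1}$$
The potential divided by the running product of these factors is thus a nonnegative supermartingale.

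At each step $U$ is a uniformly random set of pairs of its size. By the hypergeometric Chernoff bound, $d(U)\le C(|U|/n+\log n)$ at all steps, except with probability $n^{-11}$. On this event, the product of all the factors (IV.1) is at most
$$\exp\big(2+C\eta^3(n+\log^2n)\big)\le C.$$

Initially $R_f=0$. Gaussian concentration of $\lambda_{\max}$ gives
$$\mathbb E\operatorname{tr}e^{\eta\sigma_fG}\le n\,e^{2\eta\sigma_f\sqrt n+\eta^2},$$
so the initial potential is $O(n^4)$. By Markov's inequality, the final potential is at most $n^{16}$, outside events of total probability at most $n^{-10}$. At the end $U$ is empty, and hence
$$\eta\big(\lambda_{\max}(R_f)-2\sigma_f\sqrt n\big)\le16\log n.$$
The lemma follows because $\mathcal F$ is closed under negation. ∎

Now let the entries be independent. For a fixed forecast $p$, put $\bar f_{ij}(p)=\mathbb Ef(p,A_{ij})$, where $A_{ij}$ is the rounded entry. Rounding preserves the mean and adds at most $n^{-2}$ to the variance.

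**Lemma 4:** *For each fixed $L\in\mathbb R^{n\times n}$, with probability at least $1-2n^{-10}$,*
$$\Big|\sum_{i\ne j}L_{ij}\bar f_{ij}(p_{ij})\Big|\le(2\sigma_f\sqrt n+\tau)\|L\|_*\qquad\text{for all }f\in\mathcal F.\tag{IV.2}$$

*Proof:* Condition on the order of the pairs. Each $p_e$ is chosen before $A_e$ is read, so the variables $f(p_e,A_e)-\bar f_e(p_e)$ are martingale differences bounded by 2. By the Azuma–Hoeffding inequality and a union bound over $f$, the sum in (IV.2) differs from $\langle L,R_f\rangle$ by at most $C\sqrt{\log n}\,\|L\|_F$, except with probability $n^{-10}$. Now use $\|L\|_F\le\|L\|_*$, the inequality $|\langle L,R_f\rangle|\le\|R_f\|\|L\|_*$, and Lemma 3. ∎

### C. Proofs of Theorems 1–3

Each proof applies Lemma 4 to $O(n^2)$ fixed matrices, which gives the stated probability.

*Proof of Theorem 1:* The matrix $\mathbf 1_S\mathbf 1_T^T$ has nuclear norm $\ell$. Apply (IV.2) to it with the test (T1) and $g(u)=\operatorname{sign}(c-u)$. On the block, $\bar f_{ij}(p)=|c-u|$. This proves (a).

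For (b), let $s$ be the largest point of $\Gamma$ not exceeding $\sigma^2+\delta$. The test (T2) with the same $g$ gives (III.2). The test (T3) gives
$$\sum\big(\hat V_{ij}-\operatorname{Var}A_{ij}-(c-\hat M_{ij})^2\big)\mathbf 1\{\hat V_{ij}>s\}\le(2\sqrt n+\tau)\ell.$$
By (a), $\sum(c-\hat M_{ij})^2\le(\sqrt n+\tau)\ell$. Each pair with $\hat V_{ij}>s$ has $\hat V_{ij}-\operatorname{Var}A_{ij}\ge\delta-n^{-2}$. So the number of these pairs is at most
$$\frac{(3\sqrt n+2\tau)\ell}{\delta-n^{-2}}\le\frac{4\sqrt n\,\ell}{\delta}.$$

For (c), convexity gives, entry by entry,
$$(\hat M-M)^2-(L-M)^2\le2(M-\hat M)L-2(M-\hat M)\hat M.$$
Sum over the block. For the first term on the right, use (IV.2) with $L$ extended by zeros and (T1) with $g=1$. For the second, use $\mathbf 1_S\mathbf 1_T^T$ and (T1) with $g(u)=u$. ∎

*Proof of Theorem 2:* A mislabeled inlier pair has $|\hat M_{ij}-M_{ij}|\ge\Delta/2$. So (III.4) follows from (III.1), and there are at most $2N(\sqrt n+\tau)/\Delta$ errors inside clusters.

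The indicator of the inlier pairs in different clusters is
$$L=\mathbf 1_{\cup_k\mathcal C_k}\mathbf 1_{\cup_k\mathcal C_k}^T-\sum_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal C_k}^T,$$
which has $\|L\|_*\le2N$. Apply (IV.2) with (T1) and $g(u)=\operatorname{sign}(\mu_{out}-u)$. This bounds the number of errors across clusters by $4N(\sqrt n+\tau)/\Delta$. ∎

*Proof of Theorem 3:* Put $\Delta_k=\mu_k-\mu_{out}$, $\bar\Delta=\max(\Delta_k,\Delta_l)$, $\delta=\varepsilon\sigma^2/2$ and $B=1+32/(\varepsilon\sigma)$. Set $\chi_{ii}=X_{ii}=0$, and for $i\ne j$ define
$$\chi_{ij}=\mathbf 1\big\{|\hat M_{ij}-\mu_{out}|\le B\bar\Delta,\ \hat V_{ij}\le\sigma^2+\delta\big\},\qquad X_{ij}=\chi_{ij}\frac{\hat M_{ij}-\mu_{out}}{B\bar\Delta}.$$

Since $2\sigma\sqrt n\le\gamma_{kl}\le2\bar\Delta n_k$, we have $\bar\Delta n_k\ge\sigma\sqrt n$. By Theorem 1(a) and (b), the fraction of $\mathcal C_k\times\mathcal C_k$ on which $\chi=0$ is at most
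$$\frac{2\sqrt n}{(B-1)\bar\Delta n_k}+\frac{4\sqrt n}{\delta n_k}+\frac1{n_k}\le\frac\varepsilon8.$$
The same holds for $\mathcal C_l$. Since $M_{ij}=\mu_{out}$ between the clusters,
$$\sum z_iz_j\chi_{ij}(M_{ij}-\mu_{out})\ge(1-\varepsilon/8)(\Delta_k+\Delta_l).$$

Next apply (IV.2) to $L=zz^T$, whose nuclear norm is $(\Delta_k+\Delta_l)/\gamma_{kl}$. Use (T2), with $g$ the indicator of the interval in the definition of $\chi$ and with $s$ as in the proof of Theorem 1(b). As $2\sqrt{(\sigma^2+\delta)n}+\tau\le(1+\varepsilon/2)\Lambda$, we obtain
$$\sum z_iz_j\chi_{ij}(M_{ij}-\hat M_{ij})\le\frac{1+\varepsilon/2}{1+\varepsilon}(\Delta_k+\Delta_l)\le(1-\varepsilon/4)(\Delta_k+\Delta_l).$$
Subtracting the two displays and dividing by $B\bar\Delta$ gives $z^TXz\ge\varepsilon/(8B)$. ∎

### D. Proof of Theorem 4

Here constants may depend on $\theta$ and $b$. Let $D=\lfloor c\alpha\sqrt n\rfloor$ and $r=(\alpha\sqrt n)^{1/2}$. The law $\mathbb Q$ is standard Gaussian for the pairing $\langle X,X'\rangle=\frac12\operatorname{tr}XX'$, which we extend bilinearly to complex matrices.

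*Step 1: A complex spike of rank two.* Let $g$ have independent standard Gaussian coordinates on the outliers and vanish on the inliers. With $\mathrm i=\sqrt{-1}$, put
$$y=\tfrac\theta2x+\mathrm i\sqrt\beta\,g,\qquad V=(xy^T+yx^T)/\sqrt n.$$
Let $Z\sim\mathbb Q$ be independent. Given $x$ with $\beta\|x\|^2\le n$, the matrices $Z+V$ and $A$ have the same first and second moments, taken without conjugation. By Wick's formula, every polynomial has the same expectation on both.

The event $\beta\|x\|^2>n$ has probability $e^{-\Omega(\alpha n)}$, also after conditioning on $x_1$ and $x_2$. Given any $x$, both conditional expectations of a normalized polynomial of degree at most $D$ are at most $n^{O(D)}$, by the Hermite formula below and its counterpart with $\beta=0$. Since $D\log n=o(\alpha n)$, this event is negligible. We may therefore replace $A$ by $Z+V$.

For the orthonormal Hermite polynomials, $\mathbb E_ZH_k(Z+V)=V^k/\sqrt{k!}$ for every multi-index $k$. The moments $\mathbb EV^k$ are real, by the symmetry $g\mapsto-g$. So the squared norm of the functional $F\mapsto\mathbb EF(Z+V)$, on polynomials of degree at most $D$ in $L^2(\mathbb Q)$, is
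$$\sum_{d\le D}\frac{\mathbb E\langle V,V'\rangle^d}{d!},\tag{IV.3}$$
where $V'$ is an independent copy of $V$. The same formula holds for $\mathbb E_{\mathbb P_+}-\mathbb E_{\mathbb P_-}$ if each copy is integrated against the difference of the two conditional laws. We treat the two cases together. Put $\epsilon=1$ in the first and $\epsilon=1/r$ in the second. It suffices to bound (IV.3) by $C\epsilon$.

*Step 2: Reduction to four variables.* Put
$$w_j=\begin{pmatrix}x_j\\y_j\end{pmatrix},\qquad S=\frac1{\sqrt n}\sum_jw_j\otimes w_j'\in\mathbb C^4,\qquad J_0=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=J_0\otimes J_0.$$
Then $\langle V,V'\rangle=\frac12S^TJS$. For an unconditioned coordinate,
$$\Sigma_0=\mathbb Eww^T=\begin{pmatrix}1&\theta/2\\\theta/2&\theta^2/4-b\end{pmatrix}.$$
The matrix $J_0\Sigma_0$ has trace $\theta$ and determinant $b$. Since $\theta^2<4b$, its eigenvalues are complex conjugates of modulus $\sqrt b$. So with $\Sigma=\Sigma_0\otimes\Sigma_0$, every eigenvalue of $J\Sigma$ has modulus $b<1$. This is where $\theta<2$ is used.

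*Step 3: The moment generating function of $S$.* Let $\varphi(\zeta)=\mathbb E\exp(\zeta^T(w\otimes w'))$ for $\zeta\in\mathbb C^4$. The law of $w\otimes w'$ is symmetric. Considering separately whether two, one or neither of $w,w'$ belong to inliers gives
$$\mathbb E\,|w\otimes w'|^4e^{|\zeta||w\otimes w'|}\le C/\alpha^2$$
when $|\zeta|/\alpha$ is sufficiently small. Hence
$$\log\varphi(\zeta)=\tfrac12\zeta^T\Sigma\zeta+O(|\zeta|^4/\alpha^2).$$

Take $\zeta=z/\sqrt n$ with $\|z\|_\infty\le r$. Then $|\zeta|/\alpha\le2/r$ and $n|\zeta|^4/\alpha^2\le16$. So coordinates $3,\dots,n$ contribute a factor $\exp(\frac12z^T\Sigma z+O(1))$ to $\mathbb Ee^{z^TS}$.

In the first case, coordinates 1 and 2 contribute a bounded factor. In the second, they are integrated against a signed measure of total mass zero and bounded variation, on which $|w_j\otimes w_j'|\le C/\alpha$. Their factor is then $O(|\zeta|/\alpha)=O(1/r)$. In both cases,
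$$\mathbb Ee^{z^TS}=e^{z^T\Sigma z/2}\rho(z),\qquad|\rho(z)|\le C\epsilon\quad\text{for }\|z\|_\infty\le r.$$
By Cauchy's estimate, the Taylor coefficients of $\rho$ satisfy $|\rho_k|\le C\epsilon\,r^{-|k|}$.

*Step 4: Summing the series.* Comparing Taylor coefficients shows that, for every polynomial $q$,
$$\mathbb Eq(S)=\sum_k\rho_k\big[\partial^ke^{\partial^T\Sigma\partial/2}q\big](0).$$
Apply this to $q_d(s)=(s^TJs/2)^d/d!$. Only $|k|\le2d$ contribute. As power series in $t$,
$$\sum_dt^de^{\partial^T\Sigma\partial/2}q_d(s)=\Phi_t(s):=\det(I-tJ\Sigma)^{-1/2}\exp\Big(\frac t2s^T(I-tJ\Sigma)^{-1}Js\Big).$$
For positive definite $\Sigma$ and small $t$, this is a Gaussian integral. It extends to every symmetric $\Sigma$ because the coefficients on both sides are polynomials in $\Sigma$.

Thus, for $d\le D$, the $d$th term of (IV.3) is the coefficient of $t^d$ in
$$\Theta(t)=\sum_{|k|\le2D}\rho_k\,\partial^k\Phi_t(0).$$
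Fix $t_0\in(1,1/b)$. On the disc $|t|\le t_0$, the matrix $I-tJ\Sigma$ has a bounded inverse, so $\Theta$ is analytic there. Counting pairings gives $|\partial^k\Phi_t(0)|\le C(C|k|)^{|k|/2}$. There are at most $(j+1)^3$ multi-indices with $|k|=j$. Since $D\le cr^2$, a sufficiently small $c$ gives
$$|\Theta(t)|\le C\epsilon\sum_{j\le2D}(j+1)^3(Cj/r^2)^{j/2}\le C\epsilon.$$
By Cauchy's estimate, the $d$th term of (IV.3) is at most $C\epsilon\,t_0^{-d}$. Summing over $d$ completes the proof. ∎

### E. Proof of Theorem 5

Suppose that such an algorithm exists. We permute the points uniformly at random before running it. Put $\kappa=(1-\varepsilon)/2$ and $m=2h$.

Given a binary $h\times h$ matrix $H$, build an instance on three sets $V_1,V_2,V_3$. Each of $V_1$ and $V_2$ consists of $h$ classes of $\lceil8h^{1-\kappa}\rceil$ points, and $|V_3|=m$. Given $H$, the similarities are independent Bernoulli variables with these means:

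- $1/2$ inside each of the three sets;
- $1/4$ between $V_3$ and the other two sets;
- $3/4-H_{st}/2$ between class $s$ of $V_1$ and class $t$ of $V_2$.

There are $O(m^{3/2+\varepsilon/2})$ points, so we can add zero rows to reach $n$. Let $e$ be a pair joining class 1 of $V_1$ to class 1 of $V_2$.

*Uniform $H$.* Choose one point at random from every class. These $m$ points, together with $V_3$, form two valid clusters. Indeed, distinct chosen pairs in $V_1\times V_2$ use distinct entries of $H$, so their similarities are independent with mean $1/2$. These pairs make up a constant fraction of the inlier pairs. By symmetry, $e$ is labeled "same" with probability $1-o(1)$. This remains true after conditioning on $H_{11}=1$.

*Planted $H$.* Suppose that row 1 and column 1 are selected, and that every other row and column is selected independently with probability $p$, where $2p/(1+p)=h^{\kappa-1}$. With high probability, the selected classes contain at least $m$ points on each side. Random $m$-subsets of these points form two valid clusters, one in $V_1$ and one in $V_2$. By symmetry among the selected classes, $e$ is labeled "different" with probability $1-o(1)$.

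*The reduction.* Let $H^0$ be an instance of the planted clique problem. Set $H_{11}=1$, and fill the rest of the first row and column with fair coins. On the submatrix
$$\{s>1:H_{s1}=1\}\times\{t>1:H_{1t}=1\},$$
copy the top left corner of $H^0$ of the same shape. Fill all remaining entries with fair coins.

If $H^0$ is uniform, then $H$ is uniform conditioned on $H_{11}=1$. Now suppose that $H^0$ is planted. Under the planted law for $H$ described above, the other entries of the first row and column are independent with mean $(1+p)/2$. Their law is within $O(p\sqrt h)=o(1)$ of fair coins in total variation. Given these entries, a row or column with a 1 is selected with probability $2p/(1+p)$, and one with a 0 is not selected. This is exactly the conditional law that our construction produces.

The label of $e$ therefore solves the planted clique problem with error $o(1)$. ∎

## V. Related Works

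*Convex Programs for Similarity Clustering:* The model for the inliers and the quantities $\gamma_{kl}$ and $\Lambda$ come from [1], which studies exact recovery with pure-noise outliers. Our outliers are far more general, and our conclusions are almost exact or weak recovery. Section III-D shows that exact recovery is impossible in this generality.

*Node Corruptions:* The closest earlier model is that of Cai and Li [2]. They recover the inliers exactly with $O(\Delta n_{min})$ arbitrary outliers. Later work reaches minimax error rates or the Kesten–Stigum threshold with a small fraction of corrupted nodes [3]–[5]; see also [6] for recent work on robust community detection. The adversaries in [2]–[5] may depend on the noise. Theorem 5 shows that, under the planted clique hypothesis, this rules out a guarantee like Theorem 2. By contrast, for independent samples, adaptive and oblivious adversaries are equivalent up to a polynomial increase in the sample size [23].

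*Semi-Random Models:* In the model of Feige and Kilian [7], the graph among the outliers is arbitrary, but the edges leaving the planted set are random up to deletions. Cliques of size close to $\sqrt n$ can be list-decoded in this model and its variants [8]–[10]. Those algorithms rely on the randomness of the edges leaving the planted set, which are arbitrary here.

*Matrix Estimation:* Singular value thresholding and nuclear norm penalization satisfy bounds like (III.3) for the whole matrix [11], [12]. Those bounds depend on the nuclear norm or rank of the whole mean matrix. Theorem 1 depends only on the block being evaluated, and on $n$.

*Calibrated Forecasting:* The estimator borrows from calibration [13] and multicalibration [14]. Forecasting means and moments by an exponential potential and a minimax step is due to Gupta et al. [15], and threshold tests appear in [16]. Treating each block as a separate group in these methods would take exponential time. Completing the future at random comes from [17], spectral potentials are used for online matrix prediction in [18], and Lemma 2 is a Lindeberg replacement [19]. The additional ingredient here is Lemma 3, which calibrates on all blocks at once with the sharp spectral constant.

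*Computational Lower Bounds:* Hiding a vector below the spectral edge by a negative covariance spike is the idea of Bandeira, Kunisky and Wein [20]. Theorem 4 confines that spike to the outlier rows, so that the inlier entries remain independent. It uses the low-degree method surveyed in [21], and it is a statement about polynomials rather than about all algorithms. Embedding an instance in the neighborhood of new vertices, as in the last step of the proof of Theorem 5, is a standard device for planted clique; see [22].

## VI. Conclusions

We have shown that outliers may have any structure at all without raising the threshold for separating two clusters above $2\sigma\sqrt n$, as long as they are independent of the noise. For low-degree polynomials this threshold is precise, and under the planted clique hypothesis the independence cannot be dropped. The main limitation is the running time. It would be valuable to obtain Theorem 1 from a few spectral decompositions, and to determine the best attainable error at a given distance above the threshold.
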